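\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Note on the Region of Convergence of\\ Approximate Inverse Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse iteration for the isolated minimum eigenvalue $\lambda_1>0$ of a
selfadjoint operator tolerates arbitrary errors of relative size $\eta<1$,
measured in the energy norm, in its corrections. The established theory assumes
that the initial Rayleigh quotient lies below the bottom $\lambda_2$ of the
remaining spectrum. We replace this assumption by a much weaker one and retain the
optimal asymptotic convergence factor of Knyazev and Neymeyr, in a Hilbert space
setting that admits an essential spectrum. Let $\gamma=1-\lambda_1/\lambda_2$ and
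$p=(1-\sqrt{1-\eta^2})/(1+\sqrt{1-\eta^2})$. It suffices in particular that the
energy angle $\theta$ between the starting vector $u_0$ and the eigenspace
satisfies $\sin^2\theta\leq\gamma^p/21$. In the worst case over all problems and
perturbations, this is best possible up to a factor that depends only on $\eta$.
In the limit $\gamma\to0$ we also find, apart from the case of equality, the exact
worst-case criterion in terms of angle and Rayleigh quotient. It reads
$(\lambda(u_0)-\lambda_1)(\sin^2\theta)^{(1-p)/p}<\lambda_2-\lambda_1$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Approximate inverse iteration is the model on which much of the theory of
preconditioned eigensolvers rests. Its analysis goes back to D'yakonov and
Orekhov~\cite{DO}. Sharp bounds for matrices are due to Neymeyr~\cite{N1,N2}.
Knyazev and Neymeyr~\cite{KN1} brought them into a short, asymptotically sharp
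form, for which simpler proofs were given in~\cite{KN2,AKNOZ}. Rohwedder,
Schneider, and Zeiser~\cite{RSZ} carried this theory over to operators and to
perturbed iterations; see~\cite{BKP} for a recent refinement.
Yserentant~\cite{Y} gave a direct treatment, with a weaker convergence factor, in
which the operator may have an essential spectrum and nothing is known about the
corrections except for their relative accuracy. To ensure convergence to the
minimum eigenvalue, his main theorem, like the bound of Knyazev and Neymeyr,
requires an initial Rayleigh quotient in the first spectral gap. This is a severe
restriction if the gap is small, and exact inverse iteration does not need it.
Alimisis, Kressner, Shao, and Vandereycken~\cite{AKSV} replaced it by an angle
condition that does not involve the gap. Their result concerns matrices, one fixed
symmetric positive definite preconditioner, and a variant of the method with
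different, restricted step sizes.

We ask here how good the starting vector really has to be for the unmodified
iteration, with the arbitrary perturbations admitted in~\cite{Y}. We first prove an
error estimate that holds for every vector and whose reduction factor depends on
the angle between this vector and the eigenspace (Theorem~\ref{thm:step}). It
contains the short bound of Knyazev and Neymeyr for the minimum eigenvalue. The
perturbations can enlarge the angle, but only in exchange for a decrease of the
eigenvalue error. Two monotone functionals quantify this exchange and lead to our
main result, Theorem~\ref{thm:main}, which improves \cite[Theorem~3.1]{Y} both in
its hypothesis and in its rate. The permitted initial angle turns out to be a power
of the relative gap, with an exponent that is small for accurate corrections.
Examples show that this exponent is optimal (Theorem~\ref{thm:radius}), so that a
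gap-independent condition as in~\cite{AKSV} cannot exist in the present setting.
In the limit of small gaps we also obtain the optimal constant in the criterion
that combines angle and Rayleigh quotient (Theorem~\ref{thm:limit}). The examples
correspond to preconditioners that change from step to step. No optimality is
claimed for a fixed preconditioner.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The iteration in a Hilbert space setting}

We adopt the framework of~\cite{Y}. Let $H$ be a real Hilbert space with inner
product $a(u,v)$ and energy norm $\|u\|$. Orthogonality, selfadjointness, and angles
always refer to this inner product. Let $(u,v)$ be a second inner product on $H$
and suppose that the Rayleigh quotient $\lambda(u)=a(u,u)/(u,u)$ has a minimum
$\lambda_1>0$. The associated eigenspace is $E_1\neq H$, the orthogonal projection
onto it is $P_1$, and $Q=I-P_1$. Our only further assumption is that the infimum
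$\lambda_2$ of the Rayleigh quotient on $E_1^\bot$ is greater than $\lambda_1$. We
call
\[
\gamma=1-\lambda_1/\lambda_2
\]
the relative gap. The relation $a(Bu,\chi)=\lambda_1(u,\chi)$, $\chi\in H$, defines a
bounded selfadjoint operator $B$ with $a(Bu,u)>0$ for $u\neq0$. It is the identity on
$E_1$, and its spectrum on $E_1^\bot$ lies in $[0,1-\gamma]$.

Since the scaling of the iterates is immaterial, we normalize them in the energy
norm. For $\|u\|=1$, the exact correction $w$ is determined by
\begin{equation}\label{eq:w}
a(w,\chi)=a(u,\chi)-\lambda(u)(u,\chi),\quad\chi\in H.
\end{equation}
We fix an accuracy $0<\eta<1$ and call every vector
\begin{equation}\label{eq:iter}
u'=\frac{u-v}{\|u-v\|},\qquad\|v-w\|\leq\eta\|w\|,
\end{equation}
a \emph{successor} of $u$. Here $u-v\neq0$, because $a(u,w)=0$ and therefore
$\|u-w\|>\|w\|$. A sequence of unit vectors $u_0,u_1,\ldots$ is \emph{admissible} if
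each $u_{k+1}$ is a successor of $u_k$.

The error of a unit vector $u$ will be measured by
\[
\delta=1-\frac{\lambda_1}{\lambda(u)},\qquad
\eps=\frac{\lambda(u)}{\lambda_1}-1=\frac{\delta}{1-\delta},\qquad
s=\|Qu\|^2=\sin^2\theta,
\]
where $\theta\in[0,\pi/2]$ is the angle between $u$ and $E_1$. A prime or an index $k$
marks the same quantities for $u'$ or $u_k$. We have $a(Bu,u)=1-\delta$ and
$w=u-(1+\eps)Bu$. The bounds for the spectrum of $B$, which include $B^2\leq B$, give
\begin{equation}\label{eq:basic}
\gamma s\leq\delta\leq s,\qquad \|w\|^2=(1+\eps)^2\|Bu\|^2-1\leq\eps,
\end{equation}
and consequently
\begin{equation}\label{eq:move}
\|u'-u\|\leq2\|v\|\leq4\sqrt{\eps}.
\end{equation}
The results are expressed in terms of the constants
\begin{equation}\label{eq:const}
\sigma=1-(1-\eta)\gamma,\qquad c=\sqrt{1-\eta^2},\qquad
p=\frac{1-c}{1+c}=\frac{\eta^2}{(1+c)^2}.
\end{equation}
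Finally, $d_+=\max\{d,0\}$ denotes the positive part of a real number $d$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convergence and error estimates}

Throughout this section $u$ is an arbitrary unit vector, $u'$ a successor
(\ref{eq:iter}) of it, $\lambda=\lambda(u)$, and $\lambda'=\lambda(u')$. We do not
assume $\lambda<\lambda_2$. If $s=0$, then $w=0$ and $u'=u$. All estimates for a single
step are then trivial, and we exclude this case from their proofs. We begin with a
form of the classical descent estimate, compare \cite{DO} and \cite[Lemma~3.2]{Y}.

\begin{lemma}\label{lm:descent}
The Rayleigh quotient does not increase, and
\begin{equation}\label{eq:descent}
c^2\|w\|^2\leq\Big(\frac{\lambda}{\lambda'}-1\Big)\|u-v\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The operator $K=I-(1+\eps)B$ satisfies $K\leq I$, $Ku=w$, and $a(Ku,u)=0$. The right
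hand side of (\ref{eq:descent}) equals
\[
-a(K(u-v),u-v)=2a(w,v)-a(Kv,v)\geq\|w\|^2-\|v-w\|^2\geq c^2\|w\|^2. \qedhere
\]
\end{proof}

The reduction of the eigenvalue error can be bounded in terms of the angle alone.

\begin{theorem}\label{thm:step}
For every unit vector $u$ and each of its successors,
\begin{equation}\label{eq:step}
\delta'\leq q(s)\,\delta,\qquad q(s)=\frac{\sigma^2}{1-s+\sigma^2s},
\end{equation}
and hence also $\lambda'-\lambda_1\leq q(s)(\lambda-\lambda_1)$.
\end{theorem}

\begin{proof}
Write $q=q(s)$ and note that $q\leq1$ and $q(1-s)=\sigma^2(1-qs)$. Let
\[
y=\frac{Qu}{\|Qu\|},\qquad g=a(By,y),\qquad R=1-g,\qquad V=\|By\|^2-g^2.
\]
Then $\delta=sR$ and $\gamma\leq R<1$. Since $\|By\|^2\leq(1-\gamma)g$, we have
$0\leq V\leq g(R-\gamma)$. Moreover $\|Bu\|^2=1-s+sg^2+sV$, and by (\ref{eq:iter}) the
multiple $x=(1-\delta)(u-v)$ of $u'$ satisfies
\[
\|x-Bu\|^2\leq\eta^2\big(\|Bu\|^2-(1-\delta)^2\big)=\eta^2\big(s(1-s)R^2+sV\big).
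\]
The number $\rho=1-(1-\eta)R=g+\eta R$ lies in $(\eta,\sigma]$. Put $\alpha=\eta/\rho<1$,
$f=1-\alpha q\delta>0$, and $Y=(1-\alpha)I+\alpha B$. As $Y$ is positive definite,
\[
2a(x,Bu)\leq f^{-1}a(Yx,x)+f\,a(Y^{-1}Bu,Bu).
\]
Inserting $a(Yx,x)=(1-\alpha\delta')\|x\|^2$, we obtain
\begin{equation}\label{eq:dual}
\frac{\alpha}{f}\,(\delta'-q\delta)\|x\|^2\leq
f\,a(Y^{-1}Bu,Bu)-\|Bu\|^2+\|x-Bu\|^2.
\end{equation}
The function $t/(1-\alpha+\alpha t)$ is concave for $t\geq0$. At $t=g$ it has the value
$\rho$ and the slope $(1-\eta)\rho/g$. Bounding it by its tangent there and multiplying
by $t$, we get from the spectral theorem
\[
a(Y^{-1}Bu,Bu)=1-s+s\,a(Y^{-1}B^2y,y)\leq1-s+s\rho g+\frac{(1-\eta)\rho}{g}\,sV.
\]
The right hand side of (\ref{eq:dual}) is thus at most $X_0+X_1sV$. Here, as
$g\leq\rho$,
\begin{align*}
X_0&=f(1-s+s\rho g)-(1-s+sg^2)+\eta^2s(1-s)R^2\\
&=\eta\delta\Big((1-s)\Big(\rho-\frac q\rho\Big)+sg(1-q)\Big)
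\leq\eta\delta(1-qs)\Big(\rho-\frac{\sigma^2}{\rho}\Big),
\end{align*}
and, as $f\rho=g+\eta R(1-qs)$,
\[
X_1=\frac{(1-\eta)f\rho}{g}-(1-\eta^2)\leq\frac{\eta(1-\eta)R(1-qs)}{g}.
\]
The bound for $V$ and the identity $(1-\eta)(R-\gamma)=\sigma-\rho$ yield
$X_1sV\leq\eta\delta(1-qs)(\sigma-\rho)$. Therefore
\[
X_0+X_1sV\leq\eta\delta(1-qs)\Big(\sigma-\frac{\sigma^2}{\rho}\Big)\leq0,
\]
which proves (\ref{eq:step}). The last assertion follows from $\lambda'\leq\lambda$.
\end{proof}

If $\lambda<\lambda_2$, that is, if $\delta<\gamma$, one may replace $s$ in (\ref{eq:step})
by its upper bound $\delta/\gamma$. After rearrangement this is the estimate
\[
\frac{\lambda'-\lambda_1}{\lambda_2-\lambda'}\leq
\sigma^2\,\frac{\lambda-\lambda_1}{\lambda_2-\lambda}
\]
of Knyazev and Neymeyr~\cite{KN1}, in which $\sigma^2$ is known to be the best possible
constant. The bound (\ref{eq:step}) is strictly smaller whenever $\gamma s<\delta$. More
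important for us is that it yields linear convergence, whatever the Rayleigh
quotient, as long as the angle stays away from $\pi/2$.

To control the angle, we use for $0<s<1$ the vector
\[
h=u-\frac{P_1u}{1-s},\qquad\|h\|^2=T=\frac{s}{1-s}.
\]
Every multiple $x$ of $u'$ satisfies
\begin{equation}\label{eq:angle}
(s'-s)\|x\|^2\leq(1-s)\big(\|h-(u-x)\|^2-\|h\|^2\big),
\end{equation}
since the left hand side equals $(1-s)\|x\|^2-\|P_1x\|^2$ and the right hand side
exceeds this by $\|P_1(x-u)\|^2$.

\begin{lemma}\label{lm:phi1}
The functional $\Phi_1(u)=s^{1-\eta^2}(\delta/\gamma)^{\eta^2}$ satisfies
$\Phi_1(u')\leq\Phi_1(u)$.
\end{lemma}

\begin{proof}
For $s=1$ this follows from $\delta'\leq\delta$. Let $s<1$. Since $P_1w=-\eps P_1u$, we have
$a(h,w)=\eps$, and (\ref{eq:basic}) gives $\|h-w\|^2\leq T-\eps$. By the triangle and the
Cauchy--Schwarz inequality,
\[
\|h-v\|^2\leq\big(\sqrt{T-\eps}+\eta\|w\|\big)^2\leq
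T\Big(1+\frac{\eta^2\|w\|^2}{\eps}\Big).
\]
Inequality (\ref{eq:angle}) with $x=u-v$ and Lemma~\ref{lm:descent} now lead to
\[
\frac{s'-s}{s}\leq\frac{\eta^2}{c^2}\,\frac1\eps\Big(\frac{\lambda}{\lambda'}-1\Big)
=\frac{\eta^2}{1-\eta^2}\,\frac{\delta-\delta'}{\delta}.
\]
Thus $(1-\eta^2)s'/s+\eta^2\delta'/\delta\leq1$, and the inequality between the weighted
geometric and arithmetic means completes the proof.
\end{proof}

The exponent $\eta^2$ can be lowered to $p$, which is about four times smaller for
small $\eta$. For this purpose we modify the eigenvalue error so that the upper part
of the spectrum receives more weight. For $d\leq1$, let
\begin{equation}\label{eq:varphi}
\varphi(d)=\frac{(1+c)\,d}{1+c-c\,d_+},\qquad\text{so that}\quad
d\leq\varphi(d)\leq d+c\,d_+^2.
\end{equation}

\begin{lemma}\label{lm:Delta}
The function $F_u(\tau)=a\big(\varphi(I-(1+\tau)B)u,u\big)$, $\tau\geq0$, is strictly
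decreasing and Lipschitz continuous with constant $1$. It has a zero
$\Delta=\Delta(u)$, and
\begin{equation}\label{eq:Delta}
\eps\leq\Delta\leq\eps+\min\{\eps,\,(1+\eps)\|w\|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\leq t\leq1$ and $d=1-(1+\tau)t$. The derivative of $\varphi(d)$ with respect to
$\tau$ is $-t\varphi'(d)$, and we claim that $t\leq t\varphi'(d)\leq1$. For $d\leq0$ this is
clear. For $d>0$ put $g=1-d\geq t$. Then $\varphi'(d)=(1+c)^2/(1+cg)^2\geq1$, and
$g\varphi'(d)\leq1$ because
\[
1+cg-(1+c)\sqrt g=(1-\sqrt g\,)(1-c\sqrt g\,)\geq0.
\]
The difference quotients of $F_u$ therefore lie between $-1$ and
$-a(Bu,u)=-1/(1+\eps)$. From (\ref{eq:varphi}), $a(u,w)=0$, and
$d_+^2\leq\min\{1-t,d^2\}$ we get $0\leq F_u(\eps)\leq\min\{\delta,\|w\|^2\}$. As
$(1+\eps)\delta=\eps$, the assertion follows.
\end{proof}

The next lemma is the central step. Its proof adds the accuracy condition to a
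suitable quadratic form, a device that is familiar from the analysis of gradient
methods with relative errors~\cite{KGT}.

\begin{lemma}\label{lm:phi2}
The functional $\Phi_2(u)=(s+5\eps/c^2)^{1-p}(\Delta/\gamma)^{p}$ satisfies
$\Phi_2(u')\leq\Phi_2(u)$.
\end{lemma}

\begin{proof}
We first rewrite the step in terms of $K=I-(1+\Delta)B$. Let
$\kappa=(1+\Delta)/(1+\eps)$ and
\[
x=\kappa(u-v),\qquad\tilde v=u-x,\qquad\tilde w=Ku=\kappa w-(\kappa-1)u.
\]
Then $\tilde v-\tilde w=\kappa(v-w)$ and $\|\tilde w\|^2=\kappa^2\|w\|^2+(\kappa-1)^2$. By
(\ref{eq:Delta}) we have $0\leq\kappa-1\leq\|w\|^2$, and thus
$(\kappa-1)^2\leq(\kappa-1)\|w\|^2\leq\kappa^2\|w\|^2/4$. With Lemma~\ref{lm:descent} and
$\lambda/\lambda'-1\leq\eps-\eps'$ it follows that
\begin{equation}\label{eq:tilde}
\|\tilde v-\tilde w\|\leq\eta\|\tilde w\|,\qquad
4\|\tilde w\|^2\leq5\kappa^2\|w\|^2\leq\frac{5}{c^2}(\eps-\eps')\|x\|^2.
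\end{equation}

Next we estimate $z=\tilde v-c\tilde w$. For real numbers $d\leq1$, $\hat u$, $\hat v$, and
with $\hat w=d\hat u$ and $\hat z=\hat v-c\hat w$, consider
\[
J=(1-c)\varphi(d)\big((\hat u-\hat v)^2-\hat u^2\big)
+\eta^2\hat w^2-(\hat v-\hat w)^2+(1-d_+)\hat z^2.
\]
Expanding, with the help of
$\eta^2\hat w^2-(\hat v-\hat w)^2=2(1-c)\hat v\hat w-\hat z^2$, one finds
\[
J=(1-c)\,d\,\hat v^2\quad(d\leq0),\qquad
J=-\frac{cd}{1+c-cd}\big(c(\hat v-\hat w)^2+(1-d)\hat z^2\big)\quad(d>0).
\]
In both cases $J\leq0$. We represent $K$ as a multiplication operator and integrate
this inequality. Let $K_+$ be the positive part of $K$ and $W=I-K_+$, so that
$0\leq W\leq I$. Because of $a(\varphi(K)u,u)=0$ and (\ref{eq:tilde}), the result is
\[
a(Wz,z)\leq-(1-c)\,a(\varphi(K)x,x)=-(1-c)F_{u'}(\Delta)\|x\|^2.
\]
Lemma~\ref{lm:Delta}, applied to $u'$, therefore shows that
\begin{equation}\label{eq:z}
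\Delta'\leq\Delta,\qquad a(Wz,z)\leq(1-c)(\Delta-\Delta')\|x\|^2.
\end{equation}
As $\eps'\leq\eps$, this already settles the case $s=1$.

Let now $s<1$. We split $\tilde w$ into the orthogonal parts $w_+=K_+u$ and
$w_-=\tilde w-w_+$. Since $K=-\Delta I$ on $E_1$, we have $h=Wh+w_+$ and, by
(\ref{eq:varphi}) and $a(\varphi(K)u,u)=0$,
\[
a(h,\tilde w)=\Delta+a(Ku,u)\geq\Delta-c\|w_+\|^2.
\]
From $a(Wh,h)\leq T$ we get $-2a(Wh,z)\leq2c\Delta+T\,a(Wz,z)/(2c\Delta)$. Consequently
\begin{align*}
\|h-\tilde v\|^2-\|h\|^2
&=\|\tilde v\|^2-2c\,a(h,\tilde w)-2a(Wh,z)-2a(w_+,z)\\
&\leq\frac{T}{2c\Delta}\,a(Wz,z)+\|\tilde v-w_+\|^2+(2c^2+2c-1)\|w_+\|^2.
\end{align*}
As $\|\tilde v-w_+\|^2\leq2\eta^2\|\tilde w\|^2+2\|w_-\|^2$, the last two terms add up to at
most
\[
(1+2c)\|w_+\|^2+(2+2\eta^2)\|w_-\|^2\leq4\|\tilde w\|^2.
\]
We insert this into (\ref{eq:angle}) and use (\ref{eq:tilde}), (\ref{eq:z}), and
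$(1-c)/(2c)=p/(1-p)$ to obtain
\[
s'-s\leq\frac{p}{1-p}\,s\,\frac{\Delta-\Delta'}{\Delta}+\frac{5}{c^2}(\eps-\eps').
\]
For $S=s+5\eps/c^2\geq s$ this implies $(1-p)S'/S+p\Delta'/\Delta\leq1$. The inequality
between the weighted means again finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u_0$ be a unit vector with
\begin{equation}\label{eq:cond}
\vartheta=\min\{\Phi_1(u_0),\Phi_2(u_0)\}<1.
\end{equation}
Then every admissible sequence starting from $u_0$ satisfies, for all $k\geq0$,
\begin{equation}\label{eq:rate}
\sin^2\theta_k\leq\vartheta,\qquad
\lambda(u_{k+1})-\lambda_1\leq q(\vartheta)\big(\lambda(u_k)-\lambda_1\big),
\end{equation}
where $q(\vartheta)<1$ is given by {\rm(\ref{eq:step})}. The sequence converges to a unit
vector $u^*\in E_1$, and as $k\to\infty$,
\begin{equation}\label{eq:asym}
\lambda(u_k)-\lambda_1=O(\sigma^{2k}),\qquad\|u_k-u^*\|=O(\sigma^k).
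\end{equation}
Each of the following three conditions implies {\rm(\ref{eq:cond})}:
\begin{equation}\label{eq:suff}
\lambda(u_0)<\lambda_2,\qquad\sin^2\theta_0<\gamma^{\eta^2},\qquad
\sin^2\theta_0\leq\gamma^p/21.
\end{equation}
\end{theorem}

\begin{proof}
Since $\gamma s\leq\delta\leq\eps\leq\Delta$, both functionals are upper bounds for $s$.
Lemmas~\ref{lm:phi1} and~\ref{lm:phi2} thus give $s_k\leq\vartheta$, and (\ref{eq:rate})
follows from Theorem~\ref{thm:step}. In particular, the $s_k\leq\delta_k/\gamma$ are
summable. The product of the factors $q(s_k)/\sigma^2=1/(1-(1-\sigma^2)s_k)$ is therefore
finite, which proves the first part of (\ref{eq:asym}). By (\ref{eq:move}) the $u_k$ then
converge at the stated rate, and their limit lies in $E_1$ because $s_k\to0$.

The first condition in (\ref{eq:suff}) means $\delta_0<\gamma$ and implies $\Phi_1(u_0)<1$.
So does the second one, as $\delta_0\leq s_0$. Under the third one,
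$s_0$ and $\eps_0$ are at most $s_0/(1-s_0)\leq\gamma^p/20$, and (\ref{eq:Delta}) gives
\[
\Phi_2(u_0)\leq\frac{1}{20}\Big(\frac{6}{c^2}\Big)^{1-p}2^p
\leq\frac{6}{20}\exp\Big(\frac{4c}{1+c}\ln\frac1c\Big).
\]
Since $\ln t\leq0.3\,(1+t)$ for all $t>0$, the right hand side is at most
$0.3\exp(1.2)<1$.
\end{proof}

If the spectrum is unbounded, the largest cone around $E_1$ in which the classical
condition $\lambda(u_0)<\lambda_2$ holds is given by $\sin^2\theta_0\leq\gamma$. For
$\gamma=10^{-4}$ this is an angle of less than $0.6^\circ$. The second condition in
(\ref{eq:suff}) then permits $18^\circ$ for $\eta=1/2$ and $72^\circ$ for $\eta=1/10$. As
$\eta\to0$ it turns into the condition $P_1u_0\neq0$ known from exact inverse iteration.
The third condition takes over for very small gaps. For $\eta=1/2$ its exponent is
$p\approx0.072$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

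\section{Optimality of the conditions on the starting vector}

We say that an admissible sequence \emph{fails} if all but finitely many of its
members lie in $E_1^\bot$. Its Rayleigh quotients then never drop below $\lambda_2$. To
construct such a sequence it suffices to reach $E_1^\bot$, since exact steps do not
leave this space.

In our examples, $H$ is the orthogonal sum of the span $E_1$ of a unit vector $e$ and
a Hilbert space $E_1^\bot$ that carries a selfadjoint operator $L$. The minimum of the
spectrum of $L$ is $\ell=-\ln(1-\gamma)$. We set $Be=e$, $B=\exp(-L)$ on $E_1^\bot$, and
$(u,v)=a(Bu,v)$. This defines a problem with $\lambda_1=1$ and relative gap $\gamma$. For a
unit vector $y\in E_1^\bot$ in the domain of $L^2$, let
\[
r=a(Ly,y),\qquad\Sigma=\|Ly-ry\|,\qquad M=\|L^2y\|\geq r^2+\Sigma^2.
\]
Angles $0<\theta\leq\pi/2$ are described by $\psi=\ln\tan(\theta/2)\leq0$. The value $\psi=0$
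corresponds to $E_1^\bot$.

\begin{lemma}\label{lm:push}
For every $A\geq1$ there is a constant $C$, depending only on $A$ and $\eta$, with the
following property. Let $M\leq A\Sigma^2$, let $y'=B^cy/\|B^cy\|$, and let
$0<\theta\leq\theta'\leq\pi/2$ satisfy
\begin{equation}\label{eq:push}
\psi'-\psi\leq c\sqrt p\,\Sigma-\big(r\cos\theta-\sqrt p\,\Sigma\big)_+-CM.
\end{equation}
Then $u'=\cos\theta'\,e+\sin\theta'\,y'$ is a successor of $u=\cos\theta\,e+\sin\theta\,y$.
\end{lemma}

\begin{proof}
Let $\tau=\psi'-\psi$ and $C\geq2$. Then $0\leq\tau\leq\sqrt M-CM$, so that $M\leq1/4$ and
$r\leq1/2$. All $O$-terms in this proof have absolute constants. The vector $b=Ly-ry$
and the unit vector $n=-\sin\theta\,e+\cos\theta\,y$ are orthogonal. From
$\|B^ty-y+tLy\|\leq M/2$ for $0\leq t\leq1$ we get $y'=y-cb+O(M)$ and
$\delta=(r+O(M))\sin^2\theta$. As $(1-\delta)w=(I-B)u-\delta u$ and $\delta\leq r$, this yields
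\[
w=\sin\theta\,\big(Xn+b+O(M)\big),\qquad X=r\cos\theta.
\]
Since $d\theta/d\psi=\sin\theta$, we have $\theta'-\theta=(\tau+O(\tau^2))\sin\theta$. The vector
$v=u-u'$ is therefore
\[
v=\sin\theta\,\big(-\tau n+cb+O(M)\big).
\]
Hence $\|v-w\|\leq\eta\|w\|$ holds as soon as $N_1-N_2\geq C_0M$, where $C_0$ is an absolute
constant and
\[
N_1=\eta\sqrt{X^2+\Sigma^2},\qquad N_2=\sqrt{(X+\tau)^2+(1-c)^2\Sigma^2}.
\]
The function $f(t)=\sqrt{\eta^2t^2+2c(1-c)\Sigma^2}-t$, $t\geq0$, has slopes between $-1$ and
$0$ and takes the value $c\sqrt p\,\Sigma$ at $t=\sqrt p\,\Sigma$. Thus (\ref{eq:push}) implies
$f(X)\geq\tau+CM$, and
\[
N_1^2-N_2^2=(X+f(X))^2-(X+\tau)^2\geq CM\sqrt{2c(1-c)}\;\Sigma.
\]
In particular $N_2\leq N_1\leq\sqrt M\leq\sqrt A\,\Sigma$. It follows that
$N_1-N_2\geq CM\sqrt{c(1-c)/(2A)}$, which is at least $C_0M$ for sufficiently large $C$.
\end{proof}

\begin{theorem}\label{thm:radius}
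For every $0<\eta<1$ there is a constant $C_\eta$ such that the following holds. For each
$0<\gamma<1$ and each angle $\theta_0\leq\pi/2$ with $\sin^2\theta_0\geq C_\eta\gamma^p$, there is
a problem with relative gap $\gamma$ and a failing admissible sequence whose starting
vector has the angle $\theta_0$ to $E_1$.
\end{theorem}

\begin{proof}
All constants depend only on $\eta$. We may assume that $\gamma$ is sufficiently small,
because the assertion is void for the other $\gamma$ once $C_\eta$ is large. Let
$E_1^\bot=L_2(0,\infty)$, let $L$ be the multiplication by $\ell+x$, and let $y_t$, $t>0$, be
the normalized function $x^{(p-1)/2}\exp(-tx)$. Then $B^cy_t$ is a positive multiple of
$y_{t+c}$. The square of $y_t$ is the density of a gamma distribution, whose moments give
\[
r=\ell+\frac{p}{2t},\qquad\sqrt p\,\Sigma=\frac{p}{2t},
\]
and $M\leq A\Sigma^2$ for $t\leq1/\ell$, with a constant $A$. For these $t$,
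Lemma~\ref{lm:push} allows us to pass from $y_t$ to $y_{t+c}$ and at the same time to
increase $\psi$, as long as it does not exceed $0$, by any nonnegative amount up to
\[
\frac{cp}{2t}-\ell-\frac{C_1}{t^2}.
\]
This expression is nonnegative for $t$ between $t_0=4C_1/(cp)$ and $t_1=cp/(4\ell)$. Its
sum over the points $t=t_0+kc\leq t_1$, $k\geq0$, is at least
\[
\frac p2\ln\frac{t_1}{t_0}-\ell\Big(\frac{t_1}{c}+1\Big)
-\sum_{k=0}^\infty\frac{C_1}{(t_0+kc)^2}\geq\frac p2\ln\frac1\ell-C_2.
\]
Starting from $\cos\theta_0\,e+\sin\theta_0\,y_{t_0}$, we can therefore reach $\psi=0$ if
$\tan(\theta_0/2)\geq\exp(C_2)\,\ell^{p/2}$. Since $2\tan(\theta_0/2)\geq\sin\theta_0$ and
$\ell\leq2\gamma$ for $\gamma\leq1/2$, the theorem follows.
\end{proof}

For fixed $\eta$, the largest initial angle that guarantees convergence for all problems
with relative gap $\gamma$ is thus of the exact order $\gamma^{p/2}$. To find the optimal
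constant in the criterion that also uses the Rayleigh quotient, we need a family of
spectral distributions that is fitted exactly to Lemma~\ref{lm:push}.

\begin{lemma}\label{lm:series}
There are a number $z^*>0$ and a power series $Z(z)=\sum_{j\geq1}b_jz^j$ with coefficients
$b_j\geq0$ that converges on $(0,z^*)$, maps this interval onto $(0,\infty)$, and satisfies
there $zZ'=Z(1+Z)^{1/p}$.
\end{lemma}

\begin{proof}
Let $m=1/p-1>0$. The function
\[
z(x)=x\,\exp\int_0^x\frac{(1-t)^m-1}{t}\,dt
\]
is analytic on $[0,1)$, has a positive derivative, and maps this interval onto an
interval $[0,z^*)$. Its inverse $x(z)=z+\ldots$ is analytic on $[0,z^*)$ and satisfies
\[
zx'-x=x\big((1-x)^{-m}-1\big).
\]
The right hand side is a power series in $x$ that begins with the quadratic term and has
positive coefficients. Comparing coefficients shows inductively that all Taylor
coefficients of $x(z)$ at the origin are nonnegative. By Pringsheim's theorem
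\cite[Theorem~IV.6]{FS}, such a series, if its radius of convergence is finite, is
singular at the positive point of its circle of convergence. The radius is therefore
at least $z^*$, and $Z=x/(1-x)=x+x^2+\ldots$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:limit}
Fix $0<\eta<1$, $0<\theta<\pi/2$, and $\xi>0$, and consider unit vectors $u_0$ with
\begin{equation}\label{eq:class}
\theta_0\leq\theta,\qquad\lambda(u_0)-\lambda_1\leq\xi\,(\lambda_2-\lambda_1).
\end{equation}
There is a $\gamma_0>0$, depending only on $\eta$, $\theta$, and $\xi$, such that the
following holds for $0<\gamma\leq\gamma_0$.
\begin{enumerate}
\item[\rm(a)] If $\xi^p(\sin^2\theta)^{1-p}<1$, then for every problem with relative gap
$\gamma$, every admissible sequence that starts from such a vector converges to an
element of $E_1$, and {\rm(\ref{eq:asym})} holds.
\item[\rm(b)] If $\xi^p(\sin^2\theta)^{1-p}>1$, then there is a problem with relative gap
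$\gamma$ and a failing admissible sequence that starts from such a vector.
\end{enumerate}
\end{theorem}

\begin{proof}
All $O$- and $o$-terms refer to $\gamma\to0$ and depend only on $\eta$, $\theta$, and $\xi$.

(a) We have $\eps_k\leq\eps_0\leq\xi\gamma/(1-\gamma)$. For small $\gamma$, (\ref{eq:move}) gives
$\|u_k-v_k\|\leq2$, and Lemma~\ref{lm:descent} shows that
$c^2\|w_k\|^2\leq4(\eps_k-\eps_{k+1})$. The sum of the $\|w_k\|^2$ is thus $O(\gamma)$, and there
is an index $j\leq\gamma^{-1/4}$ with $\|w_j\|^2=O(\gamma^{5/4})$. By (\ref{eq:move}),
$\|u_j-u_0\|=O(\gamma^{1/4})$, and by (\ref{eq:Delta}), $\Delta(u_j)/\gamma\leq\xi+o(1)$. Hence
\[
\Phi_2(u_j)\leq\xi^p(\sin^2\theta)^{1-p}+o(1),
\]
and for small $\gamma$ Theorem~\ref{thm:main} applies with the starting vector $u_j$.

(b) Let $E_1^\bot$ have the orthonormal basis $e_1,e_2,\ldots$ and let $Le_j=j\ell\,e_j$. With
the series from Lemma~\ref{lm:series} we define, for $0<z<z^*$,
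\[
y(z)=\sum_{j\geq1}\Big(\frac{b_jz^j}{Z(z)}\Big)^{1/2}e_j,\qquad
\mu(z)=(1+Z(z))^{1/p},\qquad\cot^2\bar\theta(z)=Z(z),
\]
where $0<\bar\theta<\pi/2$, and $\bar\psi=\ln\tan(\bar\theta/2)$. The vector $B^cy(z)$ is a
positive multiple of $y(z\exp(-2c\ell))$. The probability distribution $b_jz^j/Z$ has the
mean $zZ'/Z=\mu$ and the variance $z\mu'=\mu^2\cos^2\bar\theta/p$. For $y(z)$, therefore,
\begin{equation}\label{eq:fit}
r=\ell\mu,\qquad\sqrt p\,\Sigma=r\cos\bar\theta.
\end{equation}
Differentiation of $\sinh\bar\psi=-\sqrt Z$ gives $z\,d\bar\psi/dz=-\frac12\mu\cos\bar\theta$.
Uniformly on compact subsets of $(0,z^*)$ we thus have $M=O(\ell^2)$, $\ell=O(\Sigma)$, and
\begin{equation}\label{eq:ref}
\bar\psi\big(z\exp(-2c\ell)\big)-\bar\psi(z)=c\sqrt p\,\Sigma+O(\ell^2).
\end{equation}

Put $s=\sin^2\theta$. By assumption we can fix $z_0$ such that $s^{-1/p}<\mu(z_0)<\xi/s$. The
vector $u_0=\cos\theta\,e+\sin\theta\,y(z_0)$ has $\delta_0\leq s\ell\mu(z_0)$. As
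$\ell/\gamma\to1$, it satisfies (\ref{eq:class}) for small $\gamma$. Since
$\sin^2\bar\theta(z_0)=\mu(z_0)^{-p}<s$, the number $\beta=(\psi_0-\bar\psi(z_0))/2$ is positive.
The function $\bar\psi$ increases to $0$ as $z$ decreases to $0$, so that we can fix
$\zeta\in(0,z_0)$ with $\bar\psi(\zeta)>-\beta$. Let $z_k=z_0\exp(-2ck\ell)$ and
$u_k=\cos\theta_k\,e+\sin\theta_k\,y(z_k)$, where
\[
\psi_{k+1}=\min\big\{0,\ \psi_k+c\sqrt p\,\Sigma-CM\big\}
\]
as long as $z_k\geq\zeta$ and $\psi_k<0$. Here $\Sigma$ and $M$ belong to $y(z_k)$, and $C$ is the
constant of Lemma~\ref{lm:push} for an $A$ that is valid on $[\zeta,z_0]$. For small $\gamma$
the increments are positive. There are $O(1/\ell)$ steps, and by (\ref{eq:ref}) the difference
$\psi_k-\bar\psi(z_k)$ changes by $O(\ell^2)$ in each step that does not end at $0$. For small
$\gamma$ it therefore stays above $\beta$ while $\psi_k<0$. In particular
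$\theta_k\geq\bar\theta(z_k)$, so that the positive part in (\ref{eq:push}) vanishes by
(\ref{eq:fit}) and each $u_{k+1}$ is a successor of $u_k$. If the value $0$ had not been
reached by the first $k$ with $z_k<\zeta$, we would obtain the contradiction
$\psi_k\geq\bar\psi(\zeta)+\beta>0$. The sequence thus arrives in $E_1^\bot$.
\end{proof}

Neither counterexample depends on the dimension being infinite. Restrict both inner
products to the span of $e$, of the finitely many $u_k$ and $Bu_k$ needed to reach
$E_1^\bot$, and of a vector in $E_1^\bot$ with Rayleigh quotient close to $\lambda_2$. This
leaves the corrections $w_k$ unchanged and gives a matrix problem whose relative gap is
arbitrarily close to $\gamma$. Moreover, as in Neymeyr's geometric description of the
method~\cite{N1}, every $v$ in (\ref{eq:iter}) is the image of $w$ under the identity plus a
multiple, of norm at most $\eta$, of a reflection. The failing sequences are thus
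generated by preconditioned inverse iteration with symmetric positive definite
preconditioners of quality $\eta$ that vary from step to step.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
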